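# Mining Frequent Closed Attribute Trees in Linear Space and O(hn) Amortized Time per Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura and Uno showed that the frequent closed patterns of a database of attribute trees with $n$ nodes can be listed in $O(n)$ space and $O(bm^2n)$ amortized time per pattern, where $b$ is the maximum branching and $m$ is the size of the pattern. We give a deterministic word-RAM algorithm for integer labels that keeps the $O(n)$ space and takes $O(hn)$ amortized time, where $h\le m$ is the height of the pattern. The time is $O(n)$ per pattern if each label occurs a bounded number of times on every root-to-leaf path of the database. In particular, frequent closed itemsets can be listed in linear amortized time and linear space simultaneously. Under the Strong Exponential Time Hypothesis, no deterministic algorithm lists the $M$ frequent closed trees in total time $O(n^{1-\varepsilon}M+n^{2-\varepsilon})$ for any $\varepsilon>0$, even if no label repeats on a root-to-leaf path.

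**Keywords:** closed pattern mining, attribute tree, closed itemset, reverse search, amortized analysis, linear space.

## 1 Introduction

A pattern is *closed* if it cannot be enlarged without losing an occurrence. The frequent closed patterns determine the frequencies of all frequent patterns, and they can be exponentially fewer. Their number can still be exponential in the input size, so a miner is judged by its time per pattern and by its working space.

*Attribute trees* are rooted labeled trees in which siblings have distinct labels. Arimura and Uno [1, Theorem 6] list the frequent closed attribute trees in $O(bm^2n)$ amortized time per tree and $O(n)$ space. Their algorithm computes a closure for each possible extension of the current pattern, although most extensions may then be rejected as duplicates.

In this paper, we replace the factor $bm^2$ by the *overlap* $\theta(T)$ of the tree $T$ that is output, and we keep the space linear (Theorem 2). The overlap is at most the largest number of times that the root label of $T$ appears on a root-to-leaf path of $T$. Hence $\theta(T)\le h\le m$, and the bound improves by a factor of at least $bm$ on every database. When the root label does not recur, the whole factor $bm^2$ disappears. As in [1], the bound is amortized over the run and is not a bound on the worst-case delay.

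The main idea is to pay for a step from a closed tree to a minimal closed extension by examining the occurrences that the step *loses*. Different steps into the same tree lose disjoint sets of occurrences. All these steps together therefore cost no more than matching that tree against the database once.

**Related Works:** The frameworks of Arimura and Uno [2] and Boley *et al.* [6] give polynomial delay and space for many classes of closed patterns, again with one closure computation per extension. We know of no earlier bound for attribute trees that avoids this cost. Komoto *et al.* [14] study closed mining in trees of bounded height without the condition on siblings.

Our bound appears to be new even for closed itemsets, which correspond to formal concepts and to maximal bicliques of bipartite graphs. The bound per itemset for LCM [17] is the database size times the number of items. For maximal cliques in graphs with $v$ vertices, and hence for maximal bicliques, Makino and Uno [15] obtain delay $O(v^\omega)$, where $\omega$ is the matrix multiplication exponent. Comin and Rizzi [8] obtain delay $O(v^{2.094})$ after polynomial preprocessing. Both use polynomial space, and faster matrix multiplication cannot take these bounds below $v^2$. Time $O(v^2)$ per solution is known when the solutions or their lattice are stored [9, 11, 16], which can take exponential space. Our amortized time and our space are both linear in the number of vertices and edges. Bounds in terms of the maximum degree [15] are incomparable with ours.

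Several ingredients are borrowed. The address representation and the closure operation are from [1], and reverse search is due to Avis and Fukuda [3]. Lemmas 3 and 4 are tree versions of standard facts on covers in concept lattices; see Bordat [7]. Berry *et al.* [5] search along covers in polynomial space with inherited exclusions, and our search tree is of that kind. They amortize along maximal chains, each of which costs the number of items times the number of zeros in the incidence matrix. The overlap is a variant of the suffix index of Hoffmann and O'Donnell [12]. Our contributions are the filtering procedure, its amortization over all steps into a closed tree, and its implementation in linear space.

**Organization of This Paper:** Section 2 fixes notation and builds an index. Section 3 describes the minimal closed extensions of a tree and proves the amortization bound. Section 4 develops the algorithm, Section 5 proves the lower bound, and Section 6 concludes.

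## 2 Preliminaries

We use a RAM with words of $\Theta(\log n)$ bits and measure space in words. Labels are integers of $O(\log n)$ bits. After radix sorting, we may assume that they lie in $\{1,\dots,n\}$ and that the children of every node are sorted by label.

### 2.1 Attribute Trees and Closed Patterns

A *database* $\mathcal D$ is a forest of attribute trees with $n$ nodes in total. An *address* is a nonempty sequence of labels. An address $\alpha$ *occurs* at a node $g$ if some downward path starting at $g$ spells $\alpha$, beginning with the label of $g$. This path is unique, and we write $g\cdot\alpha$ for its last node. Let $Occ(\alpha)$ be the set of nodes at which $\alpha$ occurs, and let $dom(g)$ be the set of addresses occurring at $g$.

Following [1], we identify a *pattern*, or *tree*, $T$ with its address set. This is a finite nonempty set of addresses that have a common first letter and that is closed under taking nonempty prefixes. (The empty pattern, also admitted in [1], can be treated separately in linear time.) For a label $c$, the *parent* of the address $\alpha c$ is $\alpha$. We put

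$$Occ(T)=\bigcap_{\alpha\in T}Occ(\alpha),\qquad Open(T)=\{\alpha c \mid \alpha\in T,\ \alpha c\notin T\}.$$

If $Occ(T)\neq\emptyset$, the *closure* of $T$ is $Clo(T)=\bigcap_{g\in Occ(T)}dom(g)$. It contains $T$ and has the same occurrences. Such a tree is *closed* if $T=Clo(T)$, which agrees with the definition by maximality [1, Theorem 3]. For every closed tree $U$ and every address $x$,

$$x\in U\iff Occ(U)\subseteq Occ(x).\tag{1}$$

Consequently, $T\subseteq U$ iff $Occ(T)\supseteq Occ(U)$, for every pattern $T$ and closed tree $U$.

Given a threshold $\sigma\ge1$, a tree is *frequent* if $|Occ(T)|\ge\sigma$. The problem is to list the set $\mathcal C_\sigma$ of frequent closed trees without repetition.

### 2.2 Overlap and Weights

**Definition 1.** The *overlap* $\theta(T)$ is the maximum, over $\alpha\in T$, of the number of suffixes of $\alpha$ that belong to $T$, counting $\alpha$ itself. The *weight* of a database node $g$ is
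$$w_T(g)=|dom(g)\cap(T\cup Open(T))|.$$
For a node set $Z$, we write $w_T(Z)=\sum_{g\in Z}w_T(g)$.

Every suffix counted by $\theta(T)$ begins with the root label of $T$. Thus $\theta(T)$ is at most the largest multiplicity of that label on a root-to-leaf path of $T$. In particular, it is at most the height of $T$, counted in nodes.

**Lemma 1.** *For all patterns $T$ and $U$, the following hold.*

1. $\sum_g w_T(g)=\sum_{x\in T\cup Open(T)}|Occ(x)|\le2\theta(T)n$, *where $g$ ranges over all nodes of $\mathcal D$.*
2. *If $T\subseteq U$, then $\theta(T)\le\theta(U)$ and $w_T(g)\le w_U(g)$ for all $g$.*
3. *If $g\in Occ(T)$, then $\theta(T)\le|T|\le w_T(g)\le n$.*

*Proof.* Both sums in part 1 count the pairs $(g,x)$ with $x\in T\cup Open(T)$ and $g\in Occ(x)$. Such a pair is determined by $x$ and $y=g\cdot x$. Fix $y$. The addresses of $T$ that end at $y$ are suffixes of the longest of them, so there are at most $\theta(T)$. An open address ending at $y$ is determined by its parent, which belongs to $T$ and ends at the parent of $y$. So there are at most $\theta(T)$ of these as well.

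Part 2 follows from the definitions, since $T\cup Open(T)\subseteq U\cup Open(U)$. Part 3 follows from $T\subseteq dom(g)$ and $|dom(g)|\le n$. □

### 2.3 An Index for Addresses

We use two published results. First, the nodes of a tree with $n$ nodes and integer labels of magnitude $O(n)$ can be sorted by their upward label sequences in $O(n)$ time and space [10]. The sequences in [10] start at the parent of a node; one further stable counting sort makes them start at the node itself. Second, after $O(n)$ preprocessing, the $k$-th ancestor of a node can be found in constant time [4]. We apply both results to $\mathcal D$ with an added root carrying a new label.

For an occurring address $\alpha$, the nodes $g\cdot\alpha$ are exactly those whose upward sequence begins with the reversal of $\alpha$. They form an interval $[l(\alpha),r(\alpha)]$ of the sorted order. We represent $\alpha$ by its *handle* $(|\alpha|,l(\alpha),r(\alpha))$. Distinct addresses of equal length have disjoint intervals, so the pair $(|\alpha|,l(\alpha))$ identifies $\alpha$.

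**Lemma 2.** *Given the handle of $\alpha$, we can list all pairs $(g,g\cdot\alpha)$ in $O(|Occ(\alpha)|)$ time. We can compute the handles of all occurring addresses $\alpha c$ in time $O(|Occ(\alpha)|+\sum_c|Occ(\alpha c)|)$, which is $O(n)$.*

*Proof.* For the first task, make one ancestor query for each node in the interval. For the second, read the children of these nodes, and keep the least and greatest rank seen for each label in an array indexed by labels. □

## 3 Characterization of Minimal Closed Extensions

This section describes the steps between closed trees and bounds the total weight that they lose.

### 3.1 Successors and Maximal Traces

Let $T$ be closed and let $A=Occ(T)$. A closed tree $U\supsetneq T$ is a *successor* of $T$ if no closed tree lies strictly between them. The *trace* of an address $x\in Open(T)$ is $A_x=A\cap Occ(x)$. By (1), every trace is a proper subset of $A$. A trace is *maximal* if it is nonempty and no trace properly contains it.

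**Lemma 3.** *The map $U\mapsto Occ(U)$ is a bijection from the successors of $T$ to the maximal traces. An address $x\in Open(T)$ belongs to a successor $U$ iff $A_x=Occ(U)$.*

*Proof.* A nonempty trace $A_x$ is the occurrence set of the closed tree $Clo(T\cup\{x\})\supsetneq T$. Conversely, every closed $U\supsetneq T$ contains some $x\in Open(T)$, and then $Occ(U)\subseteq A_x$. Since $Occ$ is injective and reverses inclusion on closed trees, the minimal such $U$ correspond to the maximal traces. By (1), $x\in U$ iff $A_x\supseteq Occ(U)$. For a successor $U$, maximality forces equality. □

**Lemma 4.** *If $U$ is a successor of two distinct closed trees $T$ and $T'$, then $Occ(T)\cap Occ(T')=Occ(U)$.*

*Proof.* The tree $Clo(T\cup T')$ lies between $T$ and $U$. It is not $T$, for then $T'\subsetneq T\subsetneq U$. Hence it is $U$, and $Occ(U)=Occ(T\cup T')=Occ(T)\cap Occ(T')$. □

### 3.2 The Total Loss

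**Definition 2.** The *loss* of $T\in\mathcal C_\sigma$ is
$$K(T)=\sum_U w_T\bigl(Occ(T)\setminus Occ(U)\bigr),$$
where $U$ ranges over the frequent successors of $T$.

**Theorem 1.** $\displaystyle\sum_{T\in\mathcal C_\sigma}K(T)\le 2n\sum_{U\in\mathcal C_\sigma}\theta(U)$.

*Proof.* Exchange the order of summation and fix $U$. As $T$ ranges over the trees with successor $U$, the sets $Occ(T)\setminus Occ(U)$ are pairwise disjoint by Lemma 4. By Lemma 1, we have $w_T\le w_U$, and the terms belonging to $U$ sum to at most $\sum_g w_U(g)\le2\theta(U)n$. □

## 4 A Linear-Space Algorithm for Closed Trees

### 4.1 The Approach

Theorem 1 suggests the following procedure. Take a largest remaining trace $E$, discard the traces contained in it, and repeat. A trace survives exactly when it meets $A\setminus E$. We can therefore identify the survivors by reading the database around the occurrences in $A\setminus E$, at cost $w_T(A\setminus E)$. These costs sum to $K(T)$.

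A direct implementation needs more than linear space. The number of open addresses with a nonempty trace can be far larger than $n$, and every level of the recursion has its own pending children. After defining the search space, we give a fast expansion that handles the addresses in batches and a slow expansion that can be resumed from $O(1)$ words. We then show that the slow one is needed rarely enough.

### 4.2 A Tree-Shaped Search Space

For a node set $A$ and an occurring address $x$, define the *key*
$$\kappa_A(x)=\bigl(-|A\cap Occ(x)|,\ |x|,\ l(x)\bigr).$$
Keys are compared lexicographically. Distinct addresses have distinct keys, and a proper prefix of $x$ has a smaller key than $x$.

**Definition 3.** Let $U$ be a closed tree with root label $a$. Its *chain* starts with $T_0=Clo(\{a\})$. Write $A_i=Occ(T_i)$. While $T_i\ne U$, let $\beta_i$ be the address in $U\setminus T_i$ with least key $\kappa_{A_i}$, and put $T_{i+1}=Clo(T_i\cup\{\beta_i\})$. If $U=T_{i+1}$, then $U$ is a *child* of $T_i$, and $\beta_i$ is its *core address*.

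Since prefixes have smaller keys, $\beta_i$ is open for $T_i$. The chain increases strictly inside $U$, so it reaches $U$. The chain of $T_i$ is $T_0,\dots,T_i$, because $\beta_j\in T_i\subseteq U$ for $j<i$. Ancestors of frequent trees are frequent. Thus the child relation is a spanning forest of $\mathcal C_\sigma$, with one root for each label carried by at least $\sigma$ nodes.

Fix $T$ with chain $T_0,\dots,T_d=T$, and write $\kappa_i=\kappa_{A_i}(\beta_i)$. An occurring address $x\in Open(T)$ is *blocked* if $\kappa_{A_i}(x)<\kappa_i$ for some $i<d$.

**Lemma 5.** *A closed tree $U$ is a child of $T$ iff it is a successor of $T$ and no open address with trace $Occ(U)$ is blocked. Its core address is then the open address of least key $\kappa_{A_d}$ with that trace.*

*Proof.* Let $U$ be a child with core address $\beta_d$. The trace of $\beta_d$ is $Occ(U)$. An open address whose trace properly contained $Occ(U)$ would lie in $U\setminus T$ and have a smaller key than $\beta_d$. So this trace is maximal, and $U$ is a successor. Every open address $x$ with this trace lies in $U\setminus T_i$ for all $i\le d$. Hence $\kappa_{A_i}(x)\ge\kappa_{A_i}(\beta_i)$ for all $i\le d$. This shows that $x$ is not blocked, and it proves the statement on the core address.

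Conversely, let $U$ satisfy the condition. Every $y\in U\setminus T$ has a prefix $x\in U\cap Open(T)$, which is not blocked by Lemma 3. Thus $\kappa_{A_i}(y)\ge\kappa_{A_i}(x)\ge\kappa_i$ for $i<d$. By induction on $i$, the chain of $U$ selects $\beta_0,\dots,\beta_{d-1}$ and reaches $T$. Its next tree is closed, properly contains $T$ and is contained in $U$, so it equals $U$. □

### 4.3 Tours and Records

In Sections 4.3–4.5, $T=T_d\in\mathcal C_\sigma$ is the current tree. We abbreviate
$$A=A_d,\qquad\theta=\theta(T),\qquad w=w_T,\qquad W=w(A)\le2\theta n.$$
The chain is stored as the keys $\kappa_0,\dots,\kappa_{d-1}$ and the array $lev(g)=\max\{i\mid g\in A_i\}$, with value $-1$ outside $A_0$. The sets $A_i$ decrease strictly, so $d<n$ and this takes $O(n)$ space.

**Tours.** For a nonempty $Z\subseteq A$, a *tour with $Z$* traverses $T$ depth-first in label order. At the address $\alpha$, it holds a pointer to $g\cdot\alpha$ for each $g\in Z$. On first reaching $\alpha$, it reads the children of these nodes and counts their labels. The count of a label $c$ is $|Z\cap Occ(\alpha c)|$. The counters are cleared by reading the same children again.

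The pointers move along parent links and sorted sibling lists, so each pointer passes each child a constant number of times. For $g\in A$, the weight $w(g)$ is one plus the total number of children of the nodes $g\cdot\alpha$ with $\alpha\in T$. Hence a tour takes $O(w(Z))$ time and $O(n)$ space.

A tour can be split into pieces along consecutive intervals of the preorder of $T$. By Lemma 2, starting a piece at an address other than the root costs $O(n)$ extra time, given the handle of that address.

To *set up* $T$, we read $A$ from $lev$ and run a tour with $A$. This constructs $T$ as it proceeds, since $\alpha c\in T$ iff $c$ is counted $|A|$ times at $\alpha$. It also gives $w(g)$ for all $g\in A$. We then compute the handles of all addresses of $T$ from the root downward. By Lemmas 1 and 2, set-up takes $O(\theta n)$ time and $O(n)$ space.

**Records.** A *candidate* is an address $x\in Open(T)$ with $|A_x|\ge\sigma$. Its *record* consists of its handle, its last label, $|A_x|$, $w(A_x)$, and a bit telling whether $x$ is blocked. Each $g\in A$ lies in the traces of at most $w(g)\le n$ addresses. Therefore

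$$\sum_{x\text{ candidate}}w(A_x)\le\sum_{g\in A}w(g)^2\le nW.\tag{2}$$

**Lemma 6.** *After set-up, the records of all candidates can be generated, grouped by parent address in preorder, in $O(\theta n)$ time and $O(n)$ working space.*

*Proof.* Generate the handles of the open addresses one parent at a time by Lemma 2. By Lemma 1, it suffices to compute the record of $x$ in $O(t)$ time, where $t=|Occ(x)|$. Listing $Occ(x)$ gives $|A_x|$ and $w(A_x)$. If $\kappa_{A_i}(x)<\kappa_i$, then
$$t\ge|A_i\cap Occ(x)|\ge|A_{i+1}|\ge d-i.$$
So only the last $t$ indices $i<d$ can block $x$. Count the nodes of $Occ(x)$ at each level from $\max(0,d-t)$ to $d$, and take suffix sums. This gives $|A_i\cap Occ(x)|$ for all these indices in $O(t)$ time. □

We call this procedure a *scan*. It sees all pairs $(g,g\cdot x)$, so it can also find the least node of $A_x$ and test whether $A_x$ meets a marked set.

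### 4.4 Fast Expansion

A *batch* is a set of records whose parent addresses lie in a given interval of the preorder of $T$. It is stored as one list per parent.

To *filter* a batch by a maximal trace $E$, we run the piece of the tour with $Z=A\setminus E$ that covers this interval. At each $\alpha$, we delete from its list the records whose last label has count zero. These are exactly the candidates $y$ in the list with $A_y\subseteq E$. Each retained record corresponds to a child read by the tour. So the list operations cost no more than the tour plus the number of deletions.

For each maximal trace $E$ that we find, we store $O(1)$ words. They hold $|E|$ and the handle of an address $x_E$ with trace $E$. Among the records $y$ deleted by $E$ with $|A_y|=|E|$, they also note the one of least key and whether any is blocked.

Call a candidate $x$, and its trace, *large* if $W\le2n$ or $w(A_x)>W/2$. Otherwise call it *small*. There are at most $2n$ large candidates. If $W\le2n$, this holds because there are at most $W$ candidates in all. Otherwise it follows from (2).

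**Procedure FAST.**

1. Scan, and load all large candidates as one batch. Go through them in order of nonincreasing $w(A_x)$. Whenever an undeleted $x$ is reached, store $A_x$ as a found trace and filter the batch by it.
2. Let $Z_0=A\setminus E_0$, where $E_0$ is the first trace found in Step 1. If none was found, let $Z_0=A$.
3. Scan again, loading the small candidates whose traces meet $Z_0$. Close a batch when a parent has been completed and at least $n$ records are loaded, or when the scan ends. Before continuing the scan, treat the batch as follows.
   - Filter it by every trace found so far.
   - While it has an undeleted record $x$, find a maximal trace containing $A_x$, store it, and filter the batch by it.
4. For each found trace for which no blocked record was noted, return the noted record of least key.

If the number of found traces reaches $3n$, the procedure stops and reports *overflow*.

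The search in Step 3 is one tour with $A$ that counts labels separately over $A$ and over $A_x$. Among the open addresses that occur at all nodes of $A_x$, it selects one with a largest trace. Lemma 2 then gives its handle. This takes $O(W+n)$ time.

**Lemma 7.** *FAST takes $O(\theta n+K(T))$ time and $O(n)$ space. Either it returns the core addresses of all frequent children of $T$, fewer than $3n$ in number, or it overflows and $nW\le2K(T)$.*

*Proof.* **Correctness.** Suppose Step 1 reaches an undeleted $x$, and $A_y\supsetneq A_x$ for some open address $y$. Then $y$ is a large candidate of greater weight, so it has already been deleted. The filter that deleted $y$ would have deleted $x$, a contradiction. Thus the traces found in Step 1 are maximal. Those found in Step 3 are maximal by construction. Each has size at least $\sigma$. Each is new, because it contains the trace of a record that survived filtering by all traces found earlier.

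Assume that there is no overflow. Let $E$ be a maximal trace with $|E|\ge\sigma$, and let $A_y=E$. If $y$ is large, it is loaded in Step 1. If it is small, then either $Z_0=A$, or $E\ne E_0$ and so $E\not\subseteq E_0$. In both cases $E$ meets $Z_0$, and $y$ is loaded in Step 3. Every loaded record is eventually deleted, and $E$ is the only maximal trace that can delete $y$. So $E$ is found, and its notes cover exactly the open addresses with trace $E$. By Lemmas 3 and 5, Step 4 is correct.

Step 1 finds all large maximal traces of size at least $\sigma$, and there are at most $2n$ of them. Every trace $E$ found in Step 3 is therefore small, so that

$$2n<W\le2\,w(A\setminus E).\tag{3}$$

On overflow, at least $n$ such traces have been found, and hence $K(T)\ge nW/2$.

**Space.** One parent contributes at most $n$ records, so every batch has at most $2n$. Only one batch exists at a time, and at most $3n$ traces are stored.

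**Time.** The scans and all deletions take $O(\theta n)$ time. The weights are at most $n^2$, so radix sorting in Step 1 takes $O(n)$ time. We claim that the remaining work for a found trace $E$, with $Z=A\setminus E$, is

$$O\bigl(w(Z)+|Occ(x_E)|\bigr).\tag{4}$$

If $E$ is found in Step 3, the search for it costs $O(w(Z))$ by (3). Each batch is filtered by $E$ at most once. These filters together run at most two complete tours with $Z$, one in Step 1 and one, in pieces, in Step 3.

It remains to count the cost of starting the filters. Computing $Z$ takes time $O(|A|+|Occ(x_E)|)=O(|Z|+|Occ(x_E)|)$. This covers the batch of Step 1 and the first batch of Step 3, both of which start at the root. Each later batch costs $O(n)$ to start. Step 3 loads at most $w(Z_0)$ records, so there are at most $w(Z_0)/n$ later batches, and they cost $O(w(Z_0))$ in total.

If $E_0$ exists, it has the greatest weight among all traces of candidates, so $w(Z_0)\le w(Z)$. Otherwise $w(Z_0)=W\le2w(Z)$ by (3). This proves (4).

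Finally, sum (4) over the found traces. The first terms add up to at most $K(T)$. The addresses $x_E$ are distinct, so the second terms add up to $O(\theta n)$ by Lemma 1. □

### 4.5 Slow Expansion

**Lemma 8.** *There is a procedure SLOW that generates the core addresses of all frequent children of $T$, once each, in $O(nW)$ time and $O(n)$ space. After any output it can be suspended, keeping $O(1)$ words besides the stored chain, and later resumed at an extra cost of $O(\theta n)$.*

*Proof.* Take the nodes $g\in A$ in increasing order. For each $g$, run a scan and store the record of every candidate $y$ with $g\in A_y$ at the database node $g\cdot y$. Distinct addresses go to distinct nodes.

Next consider the stored candidates $x$ with $\min A_x=g$, in the order of the nodes $g\cdot x$. A tour with $A_x$ finds all open addresses $y$ with $A_y\supseteq A_x$. They are candidates that occur at $g$, so the pointer of $g$ leads to their records. Output $x$ iff it has the least key among them and none of them is blocked. If $x$ has the least key, then $A_x$ is maximal and all these addresses have trace $A_x$. So this is the test of Lemma 5.

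The scans take $O(|A|\theta n)$ time, which is $O(nW)$ by part 3 of Lemma 1. Each candidate $x$ is tested once, in time $O(|Occ(x)|+w(A_x))$. By Lemma 1 and (2), the tests also take $O(nW)$ time in total.

To suspend, remember $g$ and $g\cdot x$. To resume, repeat the set-up and the scan for $g$. □

### 4.6 Algorithm

Fig. 1 shows the depth-first search. All recursive calls share the same working arrays, and each stack frame has $O(1)$ words. To move to a child, we increment $lev$ on the trace of its core address and push its key. This move and its reversal take $O(n)$ time.

```
Algorithm MINE(D, σ)
  Build the index of Section 2.3.
  For each label a carried by at least σ nodes: VISIT(Clo({a})).

Procedure VISIT(T)
  Set up T and output it.
  Run FAST. If it overflows, switch T to SLOW; else cache its list.
  Repeat:
    If T is not using SLOW and its list has been discarded:
      the first time, run FAST and cache the list again;
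      the second time, switch T to SLOW.
    Take the next unvisited child U from the list or from SLOW.
    If there is none, release the list of T, if any, and return.
    VISIT(U).
    Set up T again.
```

**Fig. 1.** The closed attribute tree miner.

The lists returned by FAST are kept in a *cache*. Whenever their total length exceeds $4n$, we discard lists, starting with the one nearest to the root of the search, until the total is at most $4n$. The list just added is never discarded, since its length is below $3n$. Lists enter and are released at one end and are discarded at the other, so a circular array of $7n$ records suffices.

Children are taken from a list in increasing order of key, each by an $O(n)$-time pass, and the frame remembers the last key used. If $T$ later switches to SLOW, outputs whose key is at most this value are skipped.

**Theorem 2.** *Let $\mathcal D$ be a database of attribute trees with $n$ nodes and integer labels of $O(\log n)$ bits, and let $\sigma\ge1$. The deterministic algorithm MINE lists every frequent closed tree exactly once, using $O(n)$ words of space and total time*
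$$O\Bigl(n+n\sum_{T\in\mathcal C_\sigma}\theta(T)\Bigr).$$
*In particular, after $O(n)$ preprocessing, the amortized time for a tree of height $h$ is $O(hn)$.*

*Proof.* By Lemmas 7 and 8, the algorithm traverses the spanning forest of Section 4.2, so it outputs each member of $\mathcal C_\sigma$ once. The index, the chain, the stack, the cache and the working arrays each take $O(n)$ space.

For each tree $T$, the first set-up, the output and at most two runs of FAST cost $O(\theta(T)n+K(T))$. If FAST overflows, then $nW\le2K(T)$, so the uninterrupted running time of SLOW is within the same bound. Selecting a child $U$, moving to it and back, and restoring the work at $T$ cost $O(\theta(T)n)$. We charge this to $U$, for which $\theta(U)\ge\theta(T)$. By Theorem 1, all these costs sum to the claimed bound.

It remains to pay for the trees $T$ that switch to SLOW because their list was discarded twice. Each of them costs $O(nW)=O(\theta(T)n^2)$.

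Call a member of the search forest *big* if it has more than $n$ descendants. When the list of $T$ is discarded, it is the cached list nearest to the root, it has fewer than $3n$ entries, and the cache has more than $4n$. The other lists thus contain more than $n$ entries. These represent distinct descendants of the child of $T$ being explored, so that child is big. The list of $T$ is rebuilt only after this child has been completed. Hence a tree whose list is discarded twice has at least two big children.

Fix an order on the children of each tree. From such a tree $T$, go to its second big child. Then repeatedly go to the first big child, until a big tree $T^*$ without big children is reached. The map $T\mapsto T^*$ is injective: on climbing from $T^*$, the first tree that is not a first big child is a child of $T$.

Distinct big trees without big children have disjoint sets of descendants. Each of the more than $n$ descendants $U$ of $T^*$ contains $T$, so
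$$\theta(T)n^2\le n\sum_{U\text{ descendant of }T^*}\theta(U).$$
Summing over $T$ bounds the remaining cost by $O(n\sum_{U\in\mathcal C_\sigma}\theta(U))$. □

**Corollary 3.** *If no label occurs more than $c$ times on a root-to-leaf path of $\mathcal D$, then $\mathcal C_\sigma$ can be listed in $O(n+cn|\mathcal C_\sigma|)$ time and $O(n)$ space, whatever the branching and the height.*

*Proof.* Every address of an occurring tree is spelled by a downward path of $\mathcal D$, so $\theta(T)\le c$. □

**Corollary 4.** *Let $n$ be the number of transactions plus their total length in a transaction database with $O(\log n)$-bit items. For any $\sigma\ge1$, its $M$ frequent closed itemsets can be listed in $O(n(M+1))$ time and $O(n)$ space. The same bounds hold for the $M$ maximal bicliques, with both sides nonempty, of a bipartite graph with $n$ vertices and edges in total.*

*Proof.* Represent each transaction by a root with a common new label $\star$ and one leaf per item. The closed trees with root label $\star$ correspond to the closed itemsets, have the same frequencies, and have overlap 1. Run VISIT only from $Clo(\{\star\})$. All charges in Theorems 1 and 2 stay among trees with the same root label, so the bound follows.

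For bicliques, take the neighborhoods of the vertices on one side as transactions, put $\sigma=1$, and omit the empty itemset. □

## 5 A Conditional Lower Bound

We now ask whether the exponent of $n$ in Corollary 3 can be lowered. Karthik and Manurangsi [13, Theorem 1.4 and the remark following it] prove the following under the Strong Exponential Time Hypothesis (SETH). For every $\delta>0$ there is a constant $s$ such that a closest pair in Hamming distance among $N$ points of $\{0,1\}^k$, with $k=(\log N)^s$, cannot be found in $O(N^{2-\delta})$ time.

**Theorem 5.** *Assume SETH, and let $\varepsilon>0$. No deterministic algorithm lists $\mathcal C_\sigma$ in total time $O(n^{1-\varepsilon}|\mathcal C_\sigma|+n^{2-\varepsilon})$. This holds with unrestricted space, even if each data tree is a root with leaves and no label repeats on a root-to-leaf path.*

*Proof.* Suppose such an algorithm exists, and assume $\varepsilon<1$. Let $p_1,\dots,p_N\in\{0,1\}^k$, with $k$ polylogarithmic in $N$. For each coordinate $j$ and bit $e$, create a data tree with root label $0$ and a leaf labeled $i$ for every $i$ with $p_i[j]=e$. Then $n=(N+2)k$. The pattern with root $0$ and leaves $i\ne i'$ has $k-\mathrm{dist}(p_i,p_{i'})$ occurrences.

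Fix $0\le r<k$ and put $\sigma=k-r$. Two points are within distance $r$ iff some frequent closed tree has at least three nodes. If there is no such tree, then $|\mathcal C_\sigma|\le2N+1$, and the algorithm halts within $Cn^{2-\varepsilon}$ steps for a fixed constant $C$. Run it for that many steps. A pair within distance $r$ exists iff the algorithm fails to halt or outputs a tree with at least three nodes.

Trying all $r$ gives the minimum distance in time $O(kn^{2-\varepsilon})=O(N^{2-\varepsilon/2})$. To obtain the pair itself, split the points into three nearly equal parts and recurse on a union of two parts that retains the minimum distance. The costs decrease geometrically, so the same bound holds. This contradicts the result of [13] for $\delta=\varepsilon/2$. □

## 6 Conclusion

We reduced the amortized time for mining frequent closed attribute trees in linear space from $O(bm^2n)$ to $O(\theta n)$ per tree, where $\theta$ is at most the height of the tree. When labels repeat a bounded number of times along paths, the time per tree is linear. Under SETH, its exponent cannot then be lowered by a deterministic algorithm with truly subquadratic preprocessing.

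Two questions remain. For highly periodic patterns, $\theta$ can be of order $n$, and we do not know whether this factor can be removed in linear space. We also do not know whether our amortized bound can be attained as a worst-case delay in linear space.
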